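# UNIVERSAL RATES OF CONVERGENCE IN EMPIRICAL BAYES ESTIMATION: CONTINUOUS EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

We consider squared error estimation of $\theta^m$, $m$ a positive integer, in the family $h(x)\beta(\theta)e^{-\theta x}$, $x>a$, $\theta>0$, with $h$ positive and continuous. We ask whether one sequence of empirical Bayes estimators can have a rate of convergence valid for *every* prior with finite Bayes risk, the constant being allowed to depend on the prior. A necessary and sufficient condition on the family is found. For the parameter of the negative exponential distribution the exact rate is $n^{-1/3}$: an explicit estimator has regret $O(n^{-1/3})$ at every such prior, and no estimator has regret $o(n^{-1/3})$ at all of them. For the gamma family of shape $s<2m$ the exponent is $(2m-s)/(4m-s)$. No such rate exists if $s\ge 2m$, or in the normal family. For a class of families containing the gamma, exact rates under moment conditions and the logarithmic cost of adapting to them are also obtained.

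*Key words and phrases.* Empirical Bayes estimation, exponential family, kernel function, universal rate, arbitrarily slow convergence.

## 1. Introduction

Let $X$ have, given $\theta$, the density

$$f_\theta(x)=h(x)\beta(\theta)e^{-\theta x},\qquad x>a,\ \theta>0,\tag{1.1}$$

where $h$ is known, positive and continuous on $(a,\infty)$. After a translation, either $a=0$ or $a=-\infty$. The quantity to be estimated is $\theta^m$, for a fixed integer $m\ge1$, and the loss is squared error. For a prior $G$ on $(0,\infty)$ put

$$\phi_t(x)=\int\theta^t\beta(\theta)e^{-\theta x}\,dG(\theta).$$

The marginal density, the Bayes estimator and the Bayes risk are

$$f=h\phi_0,\qquad d_G=\phi_m/\phi_0,\qquad B(G)=\int_a^\infty(\phi_{2m}-\phi_m^2/\phi_0)\,h\,dx.\tag{1.2}$$

In the empirical Bayes problem of Robbins (1964), $G$ is unknown, and independent past observations $x_1,\dots,x_n$ from $f$ are available. Let $B_n(G)$ be the overall risk of an estimator $d_n(x)=d_n(x_1,\dots,x_n;x)$. When $B(G)<\infty$, its regret is

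$$R_n(G)=B_n(G)-B(G)=E\int_a^\infty(d_n-d_G)^2f\,dx.$$

Lin (1975), using kernel methods of Johns and Van Ryzin (1972), obtained $R_n(G)=O(n^{-q})$ with $q\le\frac13$. Besides $\int\theta^{2m}dG<\infty$, he assumed a bounded higher derivative of $f$ and a condition on its tail. Faster rates, under other conditions on the prior or the marginal, are due to Singh (1976, 1979) and to Li, Gupta and Liese (2005). More recently, minimax rates in the normal and Poisson families have been determined, exactly or up to logarithms, over priors with bounded support, light tails or a bounded moment. See Jiang and Zhang (2009), Polyanskiy and Wu (2021), Shen and Wu (2022), Chen and Wu (2026), and Kang, Polyanskiy and Teh (2026).

All of these results restrict the unknown prior. We ask what remains if the restrictions are dropped. Let $\mathscr G$ be the class of priors with $B(G)<\infty$. For $p\ge2m$ let $\mathscr G_p\subset\mathscr G$ be the class with $\int\theta^p\,dG<\infty$. A positive sequence $\rho_n\to0$ is called a *universal rate* for a class if a single sequence $\{d_n\}$ satisfies $R_n(G)=O(\rho_n)$ for each $G$ in the class. The term is borrowed from learning theory (Bousquet et al. (2021)). Results such as that of Devroye (1983) on density estimation suggest that $\mathscr G$ should have no universal rate. In fact the answer depends on the family.

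Let

$$A(\theta,\theta')=\int(f_\theta f_{\theta'})^{1/2}dx=\frac{\{\beta(\theta)\beta(\theta')\}^{1/2}}{\beta\{(\theta+\theta')/2\}},$$

and consider the following conditions, in which $\theta\to\infty$:

(i) $a=0$ and $\beta(\theta)=o(\theta^{2m})$;

(ii) $A\{\theta,(\theta^m+\Delta)^{1/m}\}\to0$ for every $\Delta>0$.

We prove that $\mathscr G$ has a universal rate if and only if (i) or (ii) holds. Under (ii), large values of $\theta^m$ can be estimated accurately without knowledge of $G$. Under (i), observations coming from large values of $\theta$ are hidden among those coming from moderate values, so that even the Bayes estimator gains little by knowing the tail of $G$.

Exact rates are obtained under the regularity condition

(iii) $a=0$; for some $s>0$, $h(x)/x^{s-1}$ is bounded away from $0$ and $\infty$ on $(0,1]$; and $h(y)/h(x)$ is bounded away from $0$ and $\infty$ for $0<x\le y\le2x$.

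In particular, in Lin's negative exponential example his standing assumption $\int\theta^2dG<\infty$ suffices for the rate $n^{-1/3}$, and under that assumption the rate cannot be improved.

The estimators are constructed in Section 2. Existence of a universal rate is settled in Section 3, and exact rates are derived in Section 4. Section 5 contains examples. The letters $C$ and $c$ denote positive constants which may change from line to line.

## 2. Empirical Bayes estimators

We first record some properties of (1.1). If $a<b'<b$, then $\beta(\theta)\le e^{\theta b}/\int_{b'}^bh$. If $a=0$, then $\beta$ is increasing. It follows that, for $x_0>a$ and $t\ge0$,

$$\sup_{\theta>0,\ x\ge x_0}\theta^t\beta(\theta)e^{-\theta x}<\infty,\qquad\lim_{\theta\to\infty}\theta^{-1}\log\beta(\theta)=a.\tag{2.1}$$

Since the likelihood ratio is monotone, $P_\theta(X<x)$ increases with $\theta$ and $d_G$ is nonincreasing. Since $(\log\beta)''(\theta)=-\operatorname{Var}_\theta X$,

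$$-\log A(\theta,\theta')=\tfrac12\int_\theta^{\theta'}\min(t-\theta,\theta'-t)\operatorname{Var}_tX\,dt,\qquad\theta<\theta'.\tag{2.2}$$

Hence $A$ decreases when the interval is enlarged, and

$$A(\theta,\theta'')\le A(\theta,\theta')A(\theta',\theta''),\qquad\theta<\theta'<\theta''.\tag{2.3}$$

We shall also use the standard inequalities $A^2/2\le\int\min(f_\theta,f_{\theta'})\le A$.

For integers $0\le t<N$, a *kernel of type* $(t,N)$ is a bounded function $K$, vanishing outside $[0,2]$, such that $\int KP=(-1)^tP^{(t)}(0)$ for all polynomials $P$ of degree less than $N$. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $r>m$ be an integer. We use the kernels

$$K_{t,N}(u)=(-1)^t\sum_{j<N}\ell_j^{(t)}(0)\ell_j(u),\qquad0\le u\le1,$$

$$K_t^*(u)=(-1)^t\sum_{j<r}\ell_j^{(t)}(-1)\ell_j(u-1),\qquad1\le u\le2,$$

both zero elsewhere. They are of types $(t,N)$ and $(t,r)$. Since $|\ell_j|\le(2j+1)^{1/2}$ on $[0,1]$, Markov's inequality for polynomials gives

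$$\sup|K_{t,N}|\le2^tN^{2t+2}.\tag{2.4}$$

Given a kernel $K$ of type $(t,N)$ and a bandwidth $w$, we estimate $\phi_t$, in the manner of Singh (1976), by

$$\hat\phi_t(x)=\frac1{nw^{t+1}}\sum_{i=1}^n\frac{K\{(x_i-x)/w\}}{h(x_i)}.$$

Its bias is $\int b_t(x,\theta)\,dG(\theta)$, where

$$b_t(x,\theta)=w^{-t}\kappa(\theta w)\beta(\theta)e^{-\theta x},\qquad\kappa(y)=\int K(u)e^{-yu}du-y^t.$$

By Taylor's theorem,

$$|\kappa(y)|\le\frac{y^N}{N!}\int u^N|K(u)|\,du,\qquad y\ge0.\tag{2.5}$$

Given a level $U=U(x)>0$, let $\hat d$ be $\hat\phi_m/\hat\phi_0$ truncated to $[0,U]$, with $\hat d=0$ if $\hat\phi_0=0$.

**LEMMA 2.1.** *Let $D=|\hat\phi_m-\phi_m|+U|\hat\phi_0-\phi_0|$. Then*

$$|\hat d-d_G|\le(d_G-U)_++\min(U,2D/\phi_0).$$

PROOF. The bound with $U$ is clear. For the other, note that $\hat d$ minimizes $|\hat\phi_m-d\hat\phi_0|$ over $0\le d\le U$. On this interval that function differs by at most $D$ from $\phi_0|d_G-d|$, whose minimum is $\phi_0(d_G-U)_+$. ∎

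For the exact rates, the kernel, bandwidth and level vary with $x$. Let $0<\tau\le\frac12$ and $I_j=[2^j\tau,2^{j+1}\tau)\cap(0,1)$ for $j\ge0$. Define $d^\tau(x)$ to be $0$ for $x>n$, and otherwise to be $\hat d(x)$ with the following choices.

| Range | Kernel, $t=0,m$ | $w$ | $U$ |
|---|---|---|---|
| $0<x<\tau$ | $K_t^*$ | $\tau$ | $\tau^{-m}$ |
| $x\in I_j$ | $K_{t,N_j}$, $N_j=(2j+1)r$ | $x/4$ | $2^{-j/2}\tau^{-m}$ |
| $1\le x\le n$ | $K_{t,N}$, $N=r+\lceil\log^2n\rceil$ | $x/4$ | $(N/x)^m$ |

A geometric partition with linearly increasing degrees is a familiar device in approximation near a singularity (Gui and Babuška (1986)). Here it keeps logarithmic factors out of the rate.

## 3. Existence of a universal rate

Our lower bounds must hold at one fixed prior. We construct that prior by successive small perturbations, as is usual for individual lower bounds (Devroye (1983), Antos and Lugosi (1998)). Given a finitely supported prior $G$ and $0<\eta<\frac12$, call $G^*$ an *$\eta$-perturbation* of $G$ if it is a finitely supported prior with

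$$G^*\ge(1-\eta)G\ \text{ as measures},\qquad B(G^*)\le B(G)+\eta.$$

**LEMMA 3.1.** *Fix estimators $d_n$, numbers $\rho_n>0$ and an infinite set $\mathscr N$ of positive integers. Suppose that for every finitely supported $G$ and every $\eta$ there are $n\in\mathscr N$, $n>1/\eta$, and an $\eta$-perturbation $G^*$ with $R_n(G^*)>\rho_n/\eta$. Then some $G\in\mathscr G$ satisfies*

$$\limsup_{n\in\mathscr N}R_n(G)/\rho_n=\infty.$$

*If the perturbations can be chosen to increase the $p$th moment by at most $\eta$, then $G$ can be taken in $\mathscr G_p$.*

PROOF. Start from a point mass $G_0$. Obtain $G_k$ and $n_k$ from $G_{k-1}$ by applying the hypothesis with $\eta_k=2^{-k}\min(\frac12,\gamma_1,\dots,\gamma_{k-1})$. Then choose $\gamma_k\in(0,1)$ so small that

$$(1-\gamma_k)^{n_k+1}B_{n_k}(G_k)-B(G_k)-\gamma_k>k\rho_{n_k}.$$

Since $\sum_{j>k}\eta_j\le\gamma_k$, the $G_k$ converge in total variation to a prior $G$ with $G\ge(1-\gamma_k)G_k$ for all $k\ge1$. By (2.1) the corresponding functions $\phi_t$ converge pointwise. Fatou's lemma in (1.2) gives

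$$B(G)\le\liminf_jB(G_j)\le B(G_k)+\gamma_k.$$

The risk $B_n(G)$ is the integral of a nonnegative function against the product measure $G^{n+1}$, so $B_n(G)\ge(1-\gamma_k)^{n+1}B_n(G_k)$. Thus $R_{n_k}(G)>k\rho_{n_k}$. The last assertion follows from lower semicontinuity of the $p$th moment. ∎

We now state the first main result.

**THEOREM 3.1.** *For the family* (1.1), *the class $\mathscr G$ has a universal rate if and only if* (i) *or* (ii) *holds. Under* (i), $\mathscr G=\mathscr G_{2m}$.

PROOF. Assume (i), and let $B(G)<\infty$. The risk of $d_G$ is finite at some $\theta$, so $\int_0^1d_G^2h<\infty$. For $\theta^m>2d_G(1)$,

$$P_\theta(d_G>\theta^m/2)\le4\beta(\theta)\theta^{-2m}\int_0^1d_G^2h,$$

which tends to $0$. The risk of $d_G$ at large $\theta$ is therefore at least $\theta^{2m}/8$. This proves $\mathscr G=\mathscr G_{2m}$.

*Sufficiency.* We find finite numbers $C(G)$ with the following property. For each $\gamma>0$ there are estimators and an integer $n(\gamma)$ such that $R_n(G)\le C(G)\gamma$ for all $n\ge n(\gamma)$ and all $G\in\mathscr G$. A universal rate is then obtained by taking $n(1/k)$ strictly increasing and using the estimator for $\gamma=1/k$ when $n(1/k)\le n<n(1/(k+1))$.

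We treat separately the ranges $(T,\infty)$, $[b,T]$ and $(a,b)$, where $b$ and $T$ depend on $\gamma$ but not on $G$. By Jensen's inequality, for any nonrandom rule $d$ and any interval $I$,

$$\int_I(d-d_G)^2f\le\sup_\theta E_\theta[\{d(X)-\theta^m\}^2;X\in I].\tag{3.1}$$

On $(T,\infty)$ use $d=0$. Choose $\theta_1$ with $\theta_1^{2m}\le\gamma$, and fix $x_0>a$. For $\theta>\theta_1$ and $T>x_0$, (2.1) gives

$$\theta^{2m}P_\theta(X>T)\le C\int_T^\infty h(x)e^{-\theta_1(x-x_0)}dx.$$

So (3.1) is at most $\gamma$ for large $T$.

On $[b,T]$ use $\hat d$ with the kernels $K_{t,m+1}$, the bandwidth $1/\log n$ and a constant $U$. By (2.1) and (2.5), the biases are $O(w)$ and the variances are $O(n^{-1}w^{-2m-1})$, uniformly in $G$ and in $x\in[b,T]$. Hence $ED\to0$ uniformly. Lemma 2.1 and the inequality $d_G^4\le\phi_{4m}/\phi_0$ give

$$(\hat d-d_G)^2\phi_0\le2\phi_{4m}/U^2+4UD.$$

Taking first $U$ and then $n$ large makes the contribution of $[b,T]$ at most $\gamma$ for all $G$.

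On $(a,b)$, under (i), use $d=0$, with $b\le1$. Minkowski's inequality gives

$$\Big\{\phi_0(1)\int_0^bd_G^2f\Big\}^{1/2}\le\Big(\int_0^b\phi_m^2h\Big)^{1/2}\le\int\theta^m\{\beta(\theta)P_\theta(X<b)\}^{1/2}dG\le\nu(b)\int(1+\theta)^{2m}dG,$$

where $\nu(b)^2=\sup_\theta\beta(\theta)P_\theta(X<b)/(1+\theta)^{2m}$. As $b\to0$, the numerator tends to $0$ uniformly on bounded sets of $\theta$. Together with (i), this gives $\nu(b)\to0$, as required.

On $(a,b)$, under (ii), use maximum likelihood on a grid. Let $\theta_k=(k\Delta)^{1/m}$, and choose $k_0$ with $A(\theta_k,\theta_{k+1})\le\frac12$ for $k\ge k_0$. Let $\hat k(x)$ be the smallest maximizer of $f_{\theta_k}(x)$ over $k\ge k_0$. It exists by (2.1) and is nonincreasing in $x$. Put $d=\hat k\Delta$.

Suppose $\theta_i\le\theta\le\theta_{i+1}$ with $i\ge k_0$. For $k>i+1$, monotonicity and (2.3) give

$$P_\theta(\hat k=k)\le P_{\theta_{i+1}}(f_{\theta_k}\ge f_{\theta_{i+1}})\le A(\theta_{i+1},\theta_k)\le2^{-(k-i-1)}.$$

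In the same way $P_\theta(\hat k=k)\le2^{-(i-k)}$ for $k<i$. Thus $E_\theta(d-\theta^m)^2\le C\Delta^2$ for all $\theta\ge\theta_{k_0}$, with an absolute constant $C$. For $\theta<\theta_{k_0}$, monotonicity gives

$$E_\theta[(d-\theta^m)^2;X<b]\le E_{\theta_{k_0}}[d^2;X<b],$$

which tends to $0$ as $b\downarrow a$. Choosing $\Delta$ and then $b$ makes (3.1) at most $\gamma$. Sufficiency is proved.

*Necessity.* Suppose that (i) and (ii) both fail. Fix estimators $d_n$, a finitely supported $G$, and $\eta$. By Lemma 3.1 it is enough to find $c>0$ such that, for every $n$, some $\eta$-perturbation of $G$ has regret at least $c$. There are two cases.

*Case 1: $\liminf_{M\to\infty}M^{2m}A(\theta_0,M)>0$ for some $\theta_0$.* Put $l(y)=\log\{\beta(\theta_0+y)/\beta(\theta_0)\}$. Since $\log A(\theta_0,\theta_0+2y)=l(2y)/2-l(y)$, we have for large $y$

$$\frac{l(y)}y-\frac{l(2y)}{2y}\le\frac{C\log y}y.$$

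Summing over $y,2y,4y,\dots$ and using (2.1) gives $l(y)/y-a\le C(\log y)/y$. Hence $a=0$, and $\beta(M)\le M^k$ for some $k\ge2m$ and all large $M$.

As (i) fails, $\beta(M)\ge cM^{2m}$ for arbitrarily large $M$. Put $L=4^{k+1}$, and replace $M$ by $4M$ as long as $\beta(4M)>L\beta(M)$. This preserves the lower bound on $\beta$, and the upper bound forces the process to stop. There are thus arbitrarily large $M$ with

$$\beta(M)\ge cM^{2m},\qquad\beta(4M)\le L\beta(M).$$

For such an $M$ let $\varepsilon=\frac12\eta(2M)^{-2m}$. With $\delta_M$ the point mass at $M$, put

$$G_1=(1-\varepsilon)G+\varepsilon\delta_M,\qquad G_2=(1-\varepsilon)G_1+\varepsilon\delta_{2M}.$$

Evaluating the risk of $d_G$ shows that both are $\eta$-perturbations when $M$ is large. Let $g_1,g_2$ be their marginal densities. Since $f_{2M}\le Lf_M$, $f\le\phi_0(0)h$ and $\varepsilon\beta(M)\ge c$,

$$(1-\varepsilon)g_1\le g_2\le(1+L)g_1,\qquad g_2\le C\varepsilon\beta(M)h.$$

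Also $d_{G_2}-d_{G_1}=\{(2M)^m-d_{G_1}\}\varepsilon f_{2M}/g_2\ge M^m\varepsilon f_{2M}/g_2$. Given $n$, take $M$ so large that $(1-\varepsilon)^{n+1}\ge\frac12$. Then

$$\begin{aligned}R_n(G_1)+R_n(G_2)&\ge\tfrac14\int(d_{G_2}-d_{G_1})^2g_1\ge cM^{2m}\varepsilon^2\int\frac{f_{2M}^2}{g_2}\\&\ge cM^{2m}\varepsilon\,\frac{\beta(2M)^2}{\beta(M)\beta(4M)}\ge c,\end{aligned}$$

with constants free of $n$ and $M$.

*Case 2: $\liminf_{M\to\infty}M^{2m}A(\theta_0,M)=0$ for every $\theta_0$.* As (ii) fails, there are $\Delta>0$ and $0<\alpha\le\frac12$ such that

$$A\{\theta,(\theta^m+2\Delta)^{1/m}\}\ge\alpha\quad\text{for arbitrarily large }\theta.\tag{3.2}$$

Write $M^+=(M^m+\Delta)^{1/m}$ and $F(M)=M^{2m}A(\theta_0,M)$. We claim that for any $\theta_0$ and $\gamma>0$ there is $M>\theta_0$ with

$$A(M,M^+)\ge\alpha,\qquad\max\{F(M),F(M^+)\}\le2\gamma.\tag{3.3}$$

By (2.3), $F(M^+)\le2A(M,M^+)F(M)$ for all large $M$. Start from a large $M$ with $F(M)\le\gamma$, and replace $M$ by $M^+$ as long as $A(M,M^+)<\alpha$. These steps do not increase $F$. They must stop, since otherwise one of the intervals in (3.2) would contain a complete step $[M,M^+]$. This proves the claim.

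Next let $Q$ be a nonzero measure on $(0,\theta_0]$, let $M>\theta_0$, and suppose that $Q+\varepsilon\delta_M$ has mass at most one. Consider the rule equal to $M^m$ on $\{f_M>f_{\theta_0}\}$ and to $d_Q$ elsewhere. By monotonicity, its risk shows that

$$B(Q+\varepsilon\delta_M)\le B(Q)+M^{2m}\int\min(f_{\theta_0},f_M)\le B(Q)+F(M).\tag{3.4}$$

Given $n$, apply (3.3) $n$ times to obtain $M_1<M_1^+<\dots<M_n<M_n^+$. At the first step $\theta_0$ is the largest support point of $G$, and at the $j$th it is $M_{j-1}^+$. Consider the $2^n$ priors

$$G_\omega=(1-\eta)G+\frac\eta n\sum_{j=1}^n\delta_{\omega_j},\qquad\omega_j\in\{M_j,M_j^+\}.$$

By (3.3) and (3.4), $B(G_\omega)\le(1-\eta)B(G)+2n\gamma$. On the other hand,

$$B_n(G_\omega)\ge(1-\eta)B(G)+\frac\eta n\sum_{j=1}^nE_\omega\int(d_n-\omega_j^m)^2f_{\omega_j}.$$

We average over $\omega$ as in Assouad (1983). If $\omega$ and $\omega'$ differ only in coordinate $j$, the two laws of $(x_1,\dots,x_n)$ have a common part of mass $(1-\eta/n)^n\ge\frac12$. The densities $f_{\omega_j}$ and $f_{\omega'_j}$ have a common part of mass at least $\alpha^2/2$. The two $j$th terms therefore sum to at least $\Delta^2\alpha^2/8$. It follows that, for some $\omega$,

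$$R_n(G_\omega)\ge\eta\Delta^2\alpha^2/16-2n\gamma.$$

For small $\gamma$ this prior is an $\eta$-perturbation with regret at least $\eta\Delta^2\alpha^2/32$. ∎

**COROLLARY 3.1.1.** *If $a=0$, then $\mathscr G$ has a universal rate if and only if $\beta(\theta)=o(\theta^{2m})$.*

PROOF. Here $\log\beta$ is increasing, concave and $o(\theta)$, so its derivative tends to $0$. Thus $A(\theta,\theta')\ge\beta(\theta)/\beta(\theta')\to1$ when $\theta\to\infty$ with $\theta'-\theta\ge0$ bounded, and (ii) fails. ∎

## 4. Exact rates of convergence

Throughout this section $p\ge2m$, $p>s$, and

$$q=q(p)=1-\frac{2m}{2p-s}.\tag{4.1}$$

Thus $0<q<1$. Write $\|g\|^2=\int_0^1g^2h$ and $S_t=\hat\phi_t-E\hat\phi_t$. The first lemma bounds the error of the estimator $d^\tau$ of Section 2.

**LEMMA 4.1.** *Assume* (iii), *and let $G\in\mathscr G_p$ with $p\le r$. Then $c_0=\phi_0(0)$ is finite, and*

$$E\int_1^\infty(d^\tau-d_G)^2f=O\{n^{-1}(\log n)^{8m+8}\},\tag{4.2}$$

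$$\|d^\tau-d_G\|\le\epsilon(\tau)\tau^{p-m-s/2}+2(\|S_m\|+\|US_0\|)/\phi_0(1),\tag{4.3}$$

*where $\epsilon(\tau)$ is nonrandom, is free of $n$, and tends to $0$ with $\tau$. On $(0,1)$, each of $S_m$ and $US_0$ is an average of $n$ independent copies of a centered random function $\zeta$ satisfying*

$$E\|\zeta\|^2\le Cc_0\tau^{-2m},\qquad\|\zeta\|\le C\tau^{-m-s/2},\tag{4.4}$$

*with $C$ depending only on $h$, $m$ and $r$.*

PROOF. Condition (iii) implies that $h$ grows at most polynomially at infinity. Hence $\beta(\theta)/\theta^s$ is bounded away from $0$ and $\infty$ for $\theta\ge1$. In particular $\beta(\theta)\le C(1+\theta)^s$ and $c_0<\infty$. The substitution $x=2y$ in the integral for $1/\beta(\theta/2)$ gives

$$E_\theta e^{\theta X/2}=\beta(\theta)/\beta(\theta/2)\le C.\tag{4.5}$$

*The range $x\ge1$.* By Jensen's inequality and (4.5),

$$\int_n^\infty d_G^2f\le n^{-2m}E(\theta X)^{2m}\le Cn^{-2m},$$

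$$\int_1^n(d_G-U)_+^2f\le E[(\theta X)^{2m};\theta X>N]\le Ce^{-N/4}.$$

For $1\le x\le n$ write $D\le\bar b+S$, where $S=|S_m|+U|S_0|$ and $\bar b$ is the same combination of the biases. From (2.4), (2.5) and $y^N/N!\le2^{-N}e^{2y}$ we get

$$\bar b\le CN^{2m+2}2^{-N}\phi_0(\tfrac12).$$

Since $\phi_0$ decreases and $h$ is comparable to $h(x)$ on $[x,x+w]$,

$$ES^2\le\frac{CN^{4m+4}\phi_0(x)}{nx^{2m+1}h(x)}.$$

Now $\min(U,2D/\phi_0)^2\phi_0\le4U\bar b+8S^2/\phi_0$. Multiply by $h$, take expectations and integrate over $[1,n]$. The term with $\bar b$ is smaller than any power of $1/n$, and the other is $O(N^{4m+4}/n)$. Lemma 2.1 yields (4.2).

*The bias on $(0,1)$.* Put $z=(1+\theta)\tau$ and $\psi(z)=\min(z^{r+s},z^{m+s/2})$. We show that

$$\|b_t(\cdot,\theta)\|\le C\tau^{-t-s/2}\psi(z),\qquad t=0,m.\tag{4.6}$$

On $(0,\tau)$ we have $|\kappa(\theta\tau)|\le C\min(z^r,z^m)$, and

$$\int_0^\tau\beta(\theta)^2e^{-2\theta x}h\,dx\le\min\{C\beta(\theta)^2\tau^s,\beta(\theta)\}\le C\tau^{-s}\min(z^{2s},z^s).\tag{4.7}$$

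This gives the required bound for the part of the norm on $(0,\tau)$. On $I_j$, use $y^{N_j}/N_j!\le y^r2^{-2rj}e^{2y}$ with $y=\theta x/4\le2^jz$. We find

$$|b_t(x,\theta)|\le CN_j^{2m+2}2^{-rj}\tau^{-t-s}z^{r+s}e^{-z/2}.$$

We have $\int_{I_j}h\le C(2^j\tau)^s$, and $\sum_jN_j^{2m+2}2^{-j(r-s/2)}$ converges. This proves (4.6).

Since $m+s/2<p<r+s$, the ratio $\psi(z)/z^p$ is bounded and tends to $0$ as $z\to0$. By dominated convergence, $\int\psi(z)\,dG=o(\tau^p)$. Minkowski's inequality and $U\le\tau^{-m}$ now show that the biases of $\hat\phi_m$ and $U\hat\phi_0$ have norms $o(\tau^{p-m-s/2})$.

*The truncation on $(0,1)$.* We have

$$x^md_G(x)\le\phi_0(1)^{-1}\int(\theta x)^me^{-\theta x}\beta(\theta)\,dG.$$

The right side is bounded on $(0,1)$ and tends to $0$ as $x\to0$. On $I_j$ we have $x^mU\ge2^{j/2}\ge\max\{1,(x/2\tau)^{1/2}\}$. Hence $d_G\le U$ on $[\tau,1)$ for all small $\tau$. On $(0,\tau)$,

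$$(d_G-U)_+\le\phi_0(1)^{-1}\int_{\theta\tau>1}\theta^m\beta(\theta)e^{-\theta x}dG.$$

By (4.7), the norm of this function on $(0,\tau)$ is $O\{\tau^{-m-s/2}\int\psi(z)\,dG\}=o(\tau^{p-m-s/2})$. Lemma 2.1 gives (4.3).

*The random part on $(0,1)$.* Write $\hat\phi_m$, or $U\hat\phi_0$, as $n^{-1}\sum_i\xi(x,x_i)$. If $\xi(x,y)\ne0$, then $\tau\le y\le2$, $x\le y$ and $w\ge y/5$. Moreover, either $x<\tau$ and $y\le3\tau$, or $x\in I_j$ with $y/(3\tau)\le2^j\le y/\tau$. By (2.4) and (iii),

$$|\xi(x,y)|\le C\{1+\log(y/\tau)\}^{2m+2}\tau^{-m}(\tau/y)^{1/2}y^{-s}.$$

Since $\int_0^yh\le Cy^s$, it follows that

$$\|\xi(\cdot,y)\|^2\le C\tau^{-2m}(\tau/y)^{1/2}y^{-s},\qquad\tau\le y\le2.$$

Both bounds in (4.4) follow, because $f(y)\le Cc_0y^{s-1}$ on this range. ∎

The next lemma supplies the lower bounds. Its change of measure is that of the constrained risk inequality of Brown and Low (1996). Brown, Low and Zhao (1997) study related fixed-parameter questions in curve estimation.

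**LEMMA 4.2.** *Let $a=0$, $0\le s<p$ and $\beta(\theta)=o(\theta^p)$. Suppose that $\beta(M)^2/\{M^s\beta(2M)\}$ is bounded away from $0$ on an unbounded set $\mathscr M$. Fix a finitely supported $G$ and $0<\eta<\frac12$, and put*

$$\varepsilon=\eta M^{-p},\qquad G^*=(1-\varepsilon)G+\varepsilon\delta_M,\qquad\chi=\varepsilon^2\int f_M^2/f.$$

*For large $M$, the prior $G^*$ is an $\eta$-perturbation which increases the $p$th moment by at most $\eta$, and $\chi$ is a positive continuous function of $M$ tending to $0$. There is $c>0$ such that, for all large $M\in\mathscr M$, all $n$ and all estimators,*

$$\{2R_n(G^*)\}^{1/2}\ge c\chi^{q/2}-e^{n\chi/2}R_n(G)^{1/2}.\tag{4.8}$$

PROOF. Let $M$ exceed $1$ and all support points of $G$. The rule $d_G$ shows that $B(G^*)\le B(G)+\varepsilon M^{2m}\le B(G)+\eta$, and the assertion about the moment is clear. The ratio $f_M/f$ decreases in $x$, so it is at most $\beta(M)/\phi_0(0)$. Hence $\chi$ is continuous and tends to $0$, and the marginal $f^*$ of $G^*$ satisfies $f^*/f\to1$ uniformly. For large $M$, therefore,

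$$d_{G^*}-d_G=(M^m-d_G)\,\varepsilon f_M/f^*\ge\tfrac12M^m\varepsilon f_M/f.$$

With $\|\cdot\|_f$ the norm of $L^2(f)$, this gives $\|d_{G^*}-d_G\|_f\ge\frac12M^m\chi^{1/2}$. Since $f\le\phi_0(0)h$, for $M\in\mathscr M$ we have

$$\chi\ge c\varepsilon^2\beta(M)^2/\beta(2M)\ge cM^{s-2p}.$$

Consequently $\|d_{G^*}-d_G\|_f\ge c\chi^{q/2}$.

Let $E^*$ denote expectation under $G^*$. Since $\int f^{*2}/f\le1+\chi$, the Schwarz inequality gives

$$E^*\|d_n-d_G\|_f\le e^{n\chi/2}R_n(G)^{1/2}.$$

Since $f\le2f^*$, we also have $E^*\|d_n-d_{G^*}\|_f\le\{2R_n(G^*)\}^{1/2}$. The triangle inequality yields (4.8). ∎

The second main result identifies all universal rates under (iii).

**THEOREM 4.1.** *Assume* (iii), *let $p\ge2m$ and $p>s$, and let $q$ be given by* (4.1).

(a) *The estimator $d^\tau$, with $r\ge p$ and $\tau=\frac12n^{-1/(2p-s)}$, satisfies $R_n(G)=O(n^{-q})$ for every $G\in\mathscr G_p$.*

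(b) *For any estimators and any infinite set $\mathscr N$, some $G\in\mathscr G_p$ satisfies $\limsup_{n\in\mathscr N}n^qR_n(G)>0$.*

*Thus $\rho_n\to0$ is a universal rate for $\mathscr G_p$ if and only if $\liminf n^q\rho_n>0$.*

PROOF. By (4.3) and (4.4),

$$E\int_0^1(d^\tau-d_G)^2f\le c_0E\|d^\tau-d_G\|^2=o(\tau^{2p-2m-s})+O(n^{-1}\tau^{-2m})=O(n^{-q}).$$

With (4.2), this proves (a).

Suppose that (b) fails, so that $n^qR_n(G)\to0$ along $\mathscr N$ for every $G\in\mathscr G_p$. Under (iii), Lemma 4.2 applies with $\mathscr M=[1,\infty)$. Fix a finitely supported $G$, a number $\eta$, and $z>0$. For each large $n\in\mathscr N$ choose a large $M$ with $n\chi=z$. By (4.8),

$$\liminf_{n\in\mathscr N}2n^qR_n(G^*)\ge c^2z^q,$$

where $c$ does not depend on $z$. For large $z$ the right side exceeds $2/\eta$. Lemma 3.1 then produces a prior in $\mathscr G_p$ with $\limsup_{n\in\mathscr N}n^qR_n=\infty$, a contradiction. ∎

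Taking $p=2m$ and using Theorem 3.1 and its corollary, we obtain the following.

**COROLLARY 4.1.1.** *Assume* (iii). *If $s<2m$, the exact universal rate for the class of all priors with finite Bayes risk is*

$$n^{-(2m-s)/(4m-s)}.$$

*If $s\ge2m$, this class has no universal rate.*

A lower bound of the same kind holds without Condition (iii).

**THEOREM 4.2.** *Let $a=0$, $0\le s<2m$ and $\limsup_{\theta\to\infty}\beta(\theta)/\theta^s>0$, and put $q=(2m-s)/(4m-s)$. Then no estimators satisfy $R_n(G)=o(n^{-q})$ for all $G\in\mathscr G$. In particular, when $a=0$ this conclusion always holds with $q=\frac12$, and it holds with $q=\frac13$ if $m=1$ and $h$ is bounded near $0$.*

PROOF. By Corollary 3.1.1 we may assume (i). Put $v(M)=\beta(M)/M^s$, and choose $L$ such that $Lv(M)\ge2$ for arbitrarily large $M$. If $v(M)^2/v(2M)$ tended to $0$, we would have $Lv(2M)\ge\{Lv(M)\}^2$ for all large $M$. Then, for some $M_0$, $Lv(2^kM_0)\ge2^{2^k}$ for all $k$, contrary to (2.1). Hence Lemma 4.2 applies with $p=2m$ and some unbounded $\mathscr M$.

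Now repeat the proof of Theorem 4.1(b) with $\mathscr N$ the set of all positive integers, letting $M\to\infty$ in $\mathscr M$ and taking $n=\lceil z/\chi\rceil$.

For the last assertion, $s=0$ is always permitted, since $\beta$ increases. If $h$ is bounded near $0$, then $1/\beta(\theta)=O(1/\theta)$, so $s=1$ is permitted. ∎

One would like an estimator which keeps its guarantee for all priors and converges faster at favorable ones. This costs a logarithmic factor, even though no uniformity in $G$ is required.

**THEOREM 4.3.** *Assume* (iii).

(a) *For each integer $r$ with $r\ge2m$ and $r>s$, there is a single sequence of estimators such that*

$$R_n(G)=o\{(n^{-1}\log n)^{q(p)}\}$$

*whenever $2m\le p\le r$, $p>s$ and $G\in\mathscr G_p$.*

(b) *Let $p\ge2m$ and $p>s$. Suppose that, for some $q'>q(p)$, a sequence of estimators satisfies $R_n(G)=O(n^{-q'})$ at every finitely supported $G$. Then for every positive sequence $\epsilon_n\to0$ there is $G\in\mathscr G_p$ with*

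$$\limsup_n\frac{R_n(G)}{\epsilon_n(n^{-1}\log n)^{q(p)}}=\infty.$$

PROOF. For (b), take $n\chi=\frac12(q'-q)\log n$ in (4.8). The subtracted term is $o(n^{-q/2})$, so $R_n(G^*)\ge c(n^{-1}\log n)^q$ for large $n$. Lemma 3.1 gives the result.

For (a), we select $\tau$ by the method of Lepski (1990). Let $\sigma_n=(n^{-1}\log n)^{1/2}$, and let $\mathscr T$ be the set of powers of $\frac12$ in $[(n^{-1}\log^2n)^{1/s},\frac12]$. We use Bernstein's inequality in a separable Hilbert space, which follows from Pinelis (1994, Theorem 3.4). It states that the average $\bar\zeta$ of $n$ independent copies of a centered $\zeta$, with $E\|\zeta\|^2\le V$ and $\|\zeta\|\le W$, satisfies

$$P(\|\bar\zeta\|>u)\le2\exp\{-nu^2/(2V+2Wu/3)\}.$$

Apply this with the bounds (4.4) and $u=Lc_0^{1/2}\tau^{-m}\sigma_n$. Then $Wu/V\to0$ uniformly for $\tau\in\mathscr T$. So there is $L$, depending only on $h$, $m$ and $r$, such that outside an event of probability $O(n^{-1-2m/s})$,

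$$\|d^\tau-d_G\|\le\epsilon(\tau)\tau^{p-m-s/2}+\Gamma\tau^{-m}\sigma_n\qquad\text{for all }\tau\in\mathscr T.\tag{4.9}$$

Here $\Gamma=4Lc_0^{1/2}/c_1$, with $c_1=\int_1^2f\big/\int_1^2h\le\phi_0(1)$.

Let $\hat c_0$ and $\hat c_1$ be the proportions of observations in $(0,1/\log n)$ and $(1,2)$, each divided by the integral of $h$ over the same interval. Put $\hat\Gamma=8L\hat c_0^{1/2}/\hat c_1$, or $0$ if $\hat c_1=0$. By Hoeffding's inequality, $\Gamma\le\hat\Gamma\le4\Gamma$ outside an event whose probability is smaller than any power of $1/n$. Let $\hat\tau$ be the largest $\tau\in\mathscr T$ such that

$$\|d^\tau-d^{\tau'}\|\le4\hat\Gamma(\tau')^{-m}\sigma_n\qquad\text{for all }\tau'\in\mathscr T,\ \tau'\le\tau.$$

The estimator is $d^{\hat\tau}$.

Fix $J\ge1$. Since $2p-s>s$, for large $n$ there is $\tau^*\in\mathscr T$ with $J\le\tau^*\sigma_n^{-2/(2p-s)}<2J$. For large $n$ and all $\tau\le\tau^*$, the first term in (4.9) is at most the second. Outside the exceptional events we therefore have $\hat\tau\ge\tau^*$, and

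$$\|d^{\hat\tau}-d_G\|\le(4\hat\Gamma+2\Gamma)(\tau^*)^{-m}\sigma_n\le18\,\Gamma J^{-m}\sigma_n^q.$$

On the exceptional events, $\|d^{\hat\tau}-d_G\|^2=O(n^{2m/s})$, because $0\le d^\tau\le\tau^{-m}$ on $(0,1)$ and $\|d_G\|<\infty$. These events contribute $O(1/n)$ to the regret. On $[1,\infty)$ the estimator does not depend on $\tau$, so (4.2) applies. As $J$ is arbitrary, $R_n(G)=o(\sigma_n^{2q})$. ∎

## 5. Examples

We take $m=1$ throughout.

*The negative exponential family.* Let $f_\theta(x)=\theta e^{-\theta x}$, $x>0$, which is the example of Lin (1975). Condition (iii) holds with $s=1$, and the Bayes risk is finite exactly when $\int\theta^2dG<\infty$. The estimator $d^\tau$ with $r=2$ and $\tau=\frac12n^{-1/3}$ satisfies

$$B_n(G)-B(G)=O(n^{-1/3})\qquad\text{whenever }B(G)<\infty,$$

and for no estimator can $O$ be replaced by $o$. This statement cannot come from a minimax bound over $\mathscr G$. Indeed, the change of scale $\theta\to c\theta$ preserves $\mathscr G$ and multiplies regrets by $c^2$, so the minimax regret over $\mathscr G$ is infinite for every $n$.

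In this family, Lin's assumption that $f^{(k)}$ is bounded, for an integer $k\ge2$, means that $G\in\mathscr G_{k+1}$. With an additional tail condition, his theorem gives an exponent of at most $(k-1)/\{3(k+1)\}$. Theorem 4.1 needs no tail condition and gives the exact exponent $(2k-1)/(2k+1)$. For $k=2$ these are $\frac19$ and $\frac35$. By Theorem 4.3, for any $\epsilon>0$ there is one estimator with regret $O(n^{-1+\epsilon})$ at every gamma prior and $o\{(n^{-1}\log n)^{1/3}\}$ at every prior with finite Bayes risk.

*The gamma family.* For $h(x)=x^{s-1}$ the exact universal exponent for $\mathscr G$ is $(2-s)/(4-s)$ if $s<2$, and there is no universal rate if $s\ge2$. Thus a universal rate exists when each unit supplies one exponential lifetime, but not when each supplies two. For a normal precision estimated from a sum of squares on $1$, $2$ or $3$ degrees of freedom, the exponents are $\frac37$, $\frac13$ and $\frac15$. With four or more degrees of freedom there is no universal rate.

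*Families on the whole line.* Let $h(x)=\exp(-|x|^\alpha)$ with $\alpha>1$. By Laplace's method, $\operatorname{Var}_\theta X$ is of exact order $\theta^{(2-\alpha)/(\alpha-1)}$ as $\theta\to\infty$. By (2.2), Condition (ii) holds, and so a universal rate exists, precisely when $\alpha<2$. We have not determined the exact rate for these families. The case $\alpha=2$ is the normal family. There, for every sequence of estimators and every $\rho_n\to0$, some fixed prior has $\limsup R_n(G)/\rho_n=\infty$.
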